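# Eigenvalue Outliers of Erdős–Rényi Matrices with Antagonistic and Unidirectional Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method predicts the outliers of sparse non-Hermitian matrices, including matrices with bidirected links. We prove an outlier theorem for Erdős–Rényi graphs of any fixed mean degree, with bounded random weights satisfying $A_{jk}A_{kj}\le0$ and bounded diagonal disorder. It holds to the right of the support of the diagonal, wherever the cavity solution is linearly stable. There the eigenvalues converge, with multiplicities, to the zeros of an explicit Fredholm determinant together with the eigenvalues of a Poisson family of cycles. To the right of the unstable region, this gives the limiting law of the largest real part. The sign condition is necessary for that real part to remain bounded.

***Introduction.*** In a food web, or in a network of excitatory and inhibitory neurons, two connected units often act on each other with opposite signs. The linearized dynamics is then governed by a sparse non-Hermitian matrix with bidirected links. A single isolated eigenvalue can decide whether the system is stable.

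Neri and Metz [1] proposed a cavity theory for such outliers on locally tree-like graphs. Their derivation is not rigorous. It gives closed formulas for oriented matrices and for one regular ensemble. They later observed that short cycles produce further, random outliers [2]. Antagonistic matrices were studied with cavity and numerical methods in Refs. [3,4].

At fixed mean degree, outliers have been located rigorously for directed graphs with independent entries [5,6] and for regular digraphs [7]. Matching lower bounds on the spectral edge are known for some directed models [8,9]. In these ensembles the cavity resolvent is trivial, because bidirected links are locally absent. Strong convergence theorems allow bidirected links on graphs of bounded degree [10,11], and outliers of dense elliptic matrices are treated in Ref. [12]. To our knowledge, no earlier theorem determines the outliers of non-Hermitian Erdős–Rényi matrices with fixed mean degree and a positive density of bidirected links. Here the cavity resolvent is random and nonlocal, and the norm of the matrix diverges.

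This Letter determines these outliers, under the assumptions stated below. The weights need not be centred. The strategy of proving convergence of a normalized characteristic polynomial comes from Refs. [6,13]. Our main step is to normalize by the determinant of a second matrix on the same graph, whose off-diagonal part is skew-Hermitian.

***Outliers of non-Hermitian matrices.*** Let $\Xi_n=\sum_j\delta_{\lambda_j}$ count the eigenvalues of $\mathbf A_n$ with algebraic multiplicity. We do not divide by $n$, so individual outliers remain visible. We say that $\Xi_n$ converges to $\Xi$ on an open set if the restrictions converge in law for the vague topology.

***Sparse matrices.*** Fix $c>0$, and link each pair of $n$ vertices independently with probability $c/n$. On each link, $(A_{jk},A_{kj})$ is an independent copy of a complex pair $(J,J')$ that has the same law as $(J',J)$. Other off-diagonal elements vanish. The diagonal elements are independent copies of $D$, independent of the links. These laws do not depend on $n$, and $|J|,|J'|,|D|\le L$. Except in Theorem 2(b), we assume that

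$$w:=-JJ'\in[0,\infty)\quad\text{almost surely}.\tag{1}$$

For real weights, every link is thus antagonistic or unidirectional. We work in the half-plane

$$\mathbb H=\{\lambda:\delta(\lambda)>0\},\qquad \delta(\lambda)=\operatorname{Re}\lambda-\operatorname{ess\,sup}\operatorname{Re}D .$$

Replacing $\mathbf A_n$ by $-\mathbf A_n$ gives the corresponding left half-plane. Replacing it by $\pm i\mathbf A_n$ treats ensembles with $JJ'\ge0$ in upper and lower half-planes.

***General theory.*** The cavity equation for the diagonal of $(\lambda-\mathbf A_n)^{-1}$ is

$$g\overset{d}{=}\frac1y,\qquad y=\lambda-D+\sum_{i=1}^{\kappa}w_ig_i .\tag{2}$$

Here $\kappa$ is Poisson with mean $c$, the $w_i$ and $g_i$ are copies of $w$ and $g$, and all inputs are independent. Equation (2) has a unique solution in law among holomorphic functions on $\mathbb H$ with nonnegative real part.

Take independent copies $y_i$ and $(J_i,J_i')$. Set $P_{-1}=1$, $P_0=y_0$ and $P_i=y_iP_{i-1}+w_iP_{i-2}$, and define

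$$a_\ell(\lambda)=c^\ell\,\mathbb E\left|\frac{J_1\cdots J_\ell}{P_\ell}\right|^2,\qquad \rho=\lim_{\ell\to\infty}a_\ell^{1/\ell},\qquad \Lambda=\{\lambda\in\mathbb H:\rho(\lambda)<1\}.\tag{3}$$

The limit exists, $\Lambda$ is open, and $\rho\le c\,\mathbb E|J|^2/\delta^2$. The number $\rho$ is the mean growth rate of the recursion $\epsilon=|g|^2\sum_i|J_i|^2\epsilon_i$. Hence $\rho<1$ is the linear stability criterion of the cavity method [1,3].

The deterministic outliers come from the kernel

$$K_\lambda(s,t)=c\;\mathbb E\big[J\,\mathcal J_0(2\sqrt{wst})\big]\;\mathbb E\,e^{-ty(\lambda)},\qquad s,t\ge0,\tag{4}$$

where $\mathcal J_0$ is the Bessel function. Related kernels occur for symmetric sparse matrices [14]. The Fredholm determinant is

$$\Phi(\lambda,z)=\sum_{m\ge0}\frac{(-z)^m}{m!}\int_{[0,\infty)^m}\det[K_\lambda(s_i,s_j)]\,ds,\qquad \Phi(\lambda)=\Phi(\lambda,1).\tag{5}$$

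Since $|K_\lambda(s,t)|\le cLe^{-\delta t}$, Hadamard's inequality shows that this function is holomorphic on $\mathbb H\times\mathbb C$, and that $\Phi(\lambda)\to1$ as $\operatorname{Re}\lambda\to\infty$.

The random outliers come from rings. Independently for each $\ell\ge3$, take a Poisson number of rings of length $\ell$, with mean $c^\ell/2\ell$. Give their links independent copies of $(J,J')$ and their vertices independent copies of $y$. If $\mathbf B_{\mathcal C}$ is the weight matrix of a ring $\mathcal C$, put

$$\chi_{\mathcal C}(\lambda)=\det\big(\operatorname{diag}(y_1,\dots,y_\ell)-\mathbf B_{\mathcal C}\big).$$

Let $\Xi$ count, with multiplicity, the zeros in $\Lambda$ of $\Phi$ and of all the $\chi_{\mathcal C}$.

**Theorem 1.** *For the ensemble above, with bounded weights satisfying (1), $\Xi$ is almost surely locally finite on $\Lambda$, and $\Xi_n$ converges to $\Xi$ on $\Lambda$.*

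Rings have no zeros where $\delta>2L$, so the limit is deterministic there.

The kernel (4) is an averaged form of the eigenvector recursion $r=g\sum_iJ_ir_i$ of Ref. [1]. Suppose that $(g,r)$ solves this recursion and (2) jointly in law, with $\mathbb E|r|<\infty$. Put $\xi(s)=\mathbb E[Jre^{-swg}]$, with $(J,w)$ independent of $(g,r)$. The Poisson summation (Mecke) formula and the identity

$$p^{-1}e^{-a/p}=\int_0^\infty e^{-pt}\mathcal J_0(2\sqrt{at})\,dt$$

give $\xi=K_\lambda\xi$. Thus $\xi\not\equiv0$ forces $\Phi(\lambda)=0$.

***Oriented matrices.*** If $w=0$, then $y=\lambda-D$ and $K_\lambda$ has rank at most one. We obtain

$$\Phi=1-c\,\mathbb EJ\;\mathbb E(\lambda-D)^{-1},\qquad \rho=c\,\mathbb E|J|^2\;\mathbb E|\lambda-D|^{-2}.$$

These are Eqs. (14) and (17) of Ref. [1]. Our $c$ counts links in both directions, which is compensated by the atom of $J$ at zero.

***Antagonistic matrices.*** If the bidirected links are unbiased, in the sense that $\mathbb E[J\mid w]=0$ on $\{w>0\}$, the equation $\Phi=0$ becomes $c\,\mathbb EJ\;\mathbb Eg(\lambda)=1$.

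Biased bidirected links require the full kernel, and they do produce outliers. For $D=0$ and $\operatorname{Re}\zeta>0$, rescaling $s_i$ by $1/c$ in (5) and using dominated convergence gives $\Phi(c\zeta)\to1-\mathbb EJ/\zeta$ as $c\to\infty$. Also $\rho(c\zeta)\to0$. So if $\operatorname{Re}\mathbb EJ>0$ and $c$ is large, $\Phi$ has a simple zero in $\Lambda$.

We next state the consequence for stability. Let $\lambda_{\rm lead}=\max_j\operatorname{Re}\lambda_j$. Let $p_\ell(a)$ be the probability that a ring of length $\ell$ has a zero with real part at least $a$.

**Theorem 2.** *Consider the ensemble above, with bounded weights.*

*(a) Under (1), $\lambda_{\rm lead}$ is tight. Suppose that $\{\operatorname{Re}\lambda\ge a\}\subset\Lambda$ and that almost surely $\Xi$ has no point on the line $\operatorname{Re}\lambda=a$. Then*

$$\lim_{n\to\infty}\mathbb P(\lambda_{\rm lead}<a)=\mathbf 1\{\Phi\ne0\text{ on }\operatorname{Re}\lambda\ge a\}\,\exp\Big(-\sum_{\ell\ge3}\frac{c^\ell}{2\ell}\,p_\ell(a)\Big),\tag{6}$$

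*and the series is finite.*

*(b) If (1) fails, then for every $a$ there is $\varepsilon>0$ such that, with probability tending to one, at least $\varepsilon n$ eigenvalues have real part above $a$.*

The dichotomy between (a) and (b) was predicted for real matrices in Refs. [3,4].

***Discussion.*** On $\Lambda$, the averaged cavity equation and the short cycles account for every eigenvalue. We do not claim that the bulk fills $\mathbb H\setminus\Lambda$, although for unweighted digraphs the curve $\rho=1$ is known to be the edge [8]. We also prove nothing about eigenvector statistics, prescribed degrees or unbounded weights.

---

# Supplemental Material

## S1. INTRODUCTION

Section S2 collects deterministic bounds and treats the cavity equation. Section S3 compares the reference determinant with the matching polynomial. Section S4 proves the main second-moment estimate. Theorem 1 is proved in Section S5 and Theorem 2 in Section S6.

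Constants $C$ and $\theta<1$ may change from line to line. They are independent of $n$ and $k$, and uniform for $\lambda$ in the compact set under consideration. By the submean inequality on a slightly larger compact set, such bounds on $\mathbb E|f(\lambda)|^2$ also hold for $\mathbb E\sup|f|^2$ when $f$ is holomorphic. We take $n$ large throughout.

## S2. PRELIMINARIES

### A. Matching polynomial and reference matrix

Let $G$ be the random weighted graph, $\mathbf B$ the off-diagonal part of $\mathbf A_n$, and $\mathbf x=\operatorname{diag}(x_j)$ with $x_j=\lambda-D_j$. The matching polynomial of a finite weighted graph $H$ is

$$M(H)=\sum_{\text{matchings }\mathsf m}\ \prod_{e\in\mathsf m}w_e\prod_{j\text{ unmatched}}x_j .$$

It obeys

$$M(H)=x_jM(H-j)+\sum_{k\sim j}w_{jk}M(H-j-k).\tag{S1}$$

A *closed configuration* $\Gamma$ is a family of vertex-disjoint directed cycles of length at least three in the complete graph. Write $S$ for its vertex set, $q(\Gamma)$ for its number of cycles, and $J(\Gamma)$ for the product of $B_{jk}$ over its edges. The permutation expansion of the determinant gives

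$$\det(\lambda-\mathbf A_n)=\sum_\Gamma(-1)^{q(\Gamma)}J(\Gamma)\,M(G-S).\tag{S2}$$

Give each link an independent uniform phase $\phi$, and define

$$\tilde B_{jk}=-\overline{\tilde B_{kj}}=\sqrt{w_{jk}}\,e^{i\phi},\qquad R(H)=\det(\mathbf x-\tilde{\mathbf B}),\qquad \mathsf g=(\mathbf x-\tilde{\mathbf B})^{-1},\qquad Q=\frac MR .$$

By (S2) applied to $\tilde{\mathbf B}$, the phase average of $R$ is $M$. This is the Godsil–Gutman identity [15]. Matching polynomials also enter the second-moment calculation for reciprocal pairs in Ref. [16].

**Lemma 1.** *Let the vertex fields be any numbers with $\operatorname{Re}x_j\ge\delta>0$.*

*(a) $M(H)\neq0$, and $M(H-j)/M(H)$ has nonnegative real part and modulus at most $1/\delta$.*

*(b) The matrix $\mathbf x-\tilde{\mathbf B}$ and its Schur complements have Hermitian part at least $\delta$. In particular, $\|\mathsf g\|\le1/\delta$, $\operatorname{Re}\mathsf g_{jj}\ge0$ and $|R(H-S)/R(H)|\le\delta^{-|S|}$.*

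*(c) Adding or deleting one link changes $|M|$ and $|R|$ by a factor between $1/C$ and $C$, where $C=C(L,\delta)$.*

*Proof.* Part (a) follows from (S1) by induction, as in Heilmann and Lieb [17].

For (b), note that $\tilde{\mathbf B}$ is skew-Hermitian. The quadratic form of a Schur complement at $z$ equals that of the full matrix at an extension of $z$.

For (c), let $H$ and $H'$ differ by the link $\{u,v\}$. Then $M(H')/M(H)=1\pm w_{uv}M(H-u-v)/M(H)$. Also $R(H')/R(H)=\det(1-\mathsf g\mathbf Y)$, where $\mathbf Y$ has rank at most two and norm at most $L$. Both ratios are bounded, and we may exchange $H$ and $H'$. ∎

For an $m\times m$ matrix $\Sigma$ with positive definite Hermitian part, we will use

$$\frac1{\det\Sigma}=\int_{\mathbb C^m}e^{-z^\dagger\Sigma z}\prod_j\frac{d^2z_j}{\pi}.\tag{S3}$$

### B. The cavity equation

The results of this subsection are variants of standard ones [18]. Let $\mathbb F$ be the set of holomorphic functions on $\mathbb H$ with $\operatorname{Re}g\ge0$ and $|g|\le1/\delta$. It is compact by Montel's theorem.

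Choose a convergent sequence of distinct points $\lambda^{(i)}$ with $\delta(\lambda^{(i)})\ge\delta_0$, where $\delta_0^2=2(1+c)L^2$. By compactness and the identity theorem, the metric

$$d(g,g')=\sum_{i\ge1}2^{-i}|g(\lambda^{(i)})-g'(\lambda^{(i)})|$$

induces locally uniform convergence on $\mathbb F$. Let $W$ be the associated Wasserstein-1 distance.

The right side of (2) defines a map $\Psi$ on laws on $\mathbb F$. Since $|1/y-1/y'|\le|y-y'|/\delta^2$, it contracts $W$ by the factor $cL^2/\delta_0^2<1/2$. It therefore has a unique fixed point $\nu$.

Write $\nu_H$ for the empirical law of the functions $\mathsf g_{jj}$, $j\in H$.

**Lemma 2.** *(a) If $H$ has at least $n/2$ vertices, then deleting one vertex, or changing its field and links, moves $\nu_H$ by at most $C/n$.*

*(b) Let $H_n$ be deterministic weighted graphs with phases, on $n-o(n)$ vertices, with $\nu_{H_n}\to\mu$. Add a fixed number of vertices, with fields and links drawn as in the ensemble. The Schur complement of $\mathbf x-\tilde{\mathbf B}$ onto the new vertices converges in law, locally uniformly in $\lambda$, to a diagonal matrix. Its entries are independent and distributed as $y$ in (2) with $g_i\sim\mu$.*

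*(c) For $\varepsilon>0$ and deterministic $S$ with $|S|\le\sqrt n$, we have $\mathbb P(W(\nu_{G-S},\nu)>\varepsilon)\le e^{-n/C_\varepsilon}$.*

*Proof.* (a) The resolvent, padded with zeros if necessary, changes by a matrix of rank at most two and norm at most $2/\delta$. Its diagonal thus changes by at most $4/\delta$ in $\ell^1$.

(b) With probability $1-O(1/n)$, the new vertices are not adjacent and have no common neighbour. The Schur complement then has entries

$$x_i\delta_{ij}-\sum_{a,b\in H_n}\tilde B_{ia}\mathsf g_{ab}\tilde B_{bj}.$$

The terms with $a\ne b$ have total expected modulus at most $Cn^{-2}\sum_{a,b}|\mathsf g_{ab}|\le Cn^{-1/2}$, because $\sum_{a,b}|\mathsf g_{ab}|^2\le n/\delta^2$. What remains is diagonal, with entries $x_i+\sum_aw_{ia}\mathsf g_{aa}$. The binomial numbers of uniformly chosen neighbours converge to independent Poisson numbers, which gives the claim.

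(c) Expose the vertices one at a time. By (a) and the bounded-difference inequality, the integral of each 1-Lipschitz function against $\nu_G$ concentrates exponentially in $n$. A finite net of such functions gives the same for $W(\nu_G,\mathbb E\nu_G)$. Now $\mathbb E\nu_G$ is the law of $\mathsf g_{11}$. By (a) and (b), each of its limit points $\mu$ satisfies $\mu=\Psi\mu$. Hence $\mathbb E\nu_G\to\nu$, and (a) allows us to remove $S$. ∎

### C. The stable region

The continuant $P_\ell$ equals both $M$ and $R$ for a path with fields $y_i$. Thus $|P_\ell|\ge\delta^{\ell+1}$, which gives the stated bound on $\rho$.

Deleting one link of the path gives $a_{\ell+m+1}\le Ca_\ell a_m$, by Lemma 1(c). By Fekete's lemma, the limit in (3) exists and equals $\inf_\ell(Ca_\ell)^{1/(\ell+1)}$. Each $a_\ell$ is continuous, so $\Lambda$ is open. Submultiplicativity and a finite cover show that on each compact subset of $\Lambda$,

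$$a_\ell\le C\theta^\ell .\tag{S4}$$

## S3. NORMALIZATION BY THE REFERENCE DETERMINANT

**Lemma 3.** *For $p\ge1$ and any deterministic $S$, we have $\mathbb E|Q(G-S)|^p\le C_p$ on compact subsets of $\mathbb H$.*

*Proof.* We work on $G-S$. Let $R'$ be the reference determinant with independent phases, and put $f=\log|R'/R|$ and $\psi(p)=\mathbb Ee^{pf}$. The phase average of $R'$ is $M$, so Jensen's inequality gives $\mathbb E|Q|^p\le\psi(p)$.

Given the weighted graph, $f$ has mean zero. Hence $\psi'(p)=\mathbb E\operatorname{Cov}(e^{pf},f)$, where the covariance is over the phases $\omega=(\phi,\phi')$.

Give every pair $e$ a second copy of its two phases and an independent uniform time in $[0,1]$. Let $\omega^t$ use the second copies at times below $t$. Let $\nabla_e$ be the difference between using the first and the second copy at $e$. Telescoping in time order, and then exchanging the two copies at $e$, gives the covariance identity of Ref. [19]:

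$$\psi'(p)=\frac12\int_0^1\sum_e\mathbb E\big[\nabla_ee^{pf}(\omega)\;\nabla_ef(\omega^t)\big]\,dt .\tag{S5}$$

Let $e=\{u,v\}$ be a link, and let $\mathsf g$ be the resolvent without it. Inserting $e$ multiplies $R$ by

$$1+w_e(\mathsf g_{uu}\mathsf g_{vv}-\mathsf g_{uv}\mathsf g_{vu})-\tilde B_{uv}\mathsf g_{vu}-\tilde B_{vu}\mathsf g_{uv}.$$

This factor has modulus between $1/C$ and $C$, and only its last two terms depend on the phase of $e$. Changing that phase therefore changes $\log|R|$ by at most $C(|\mathsf g_{uv}|+|\mathsf g_{vu}|)$. So the term $e$ in (S5) is at most

$$C_p\,\mathbb E\Big[\mathbf 1_{\{e\text{ is a link}\}}\,e^{pf}\sum_{\mathsf g}\big(|\mathsf g_{uv}|^2+|\mathsf g_{vu}|^2\big)\Big].$$

Here the sum runs over the four resolvents belonging to $\omega$ and $\omega^t$, and these resolvents and $f$ are evaluated without $e$.

Replacing the indicator by that of the complementary event produces the factor $c/(n-c)$. We may then drop the indicator and evaluate everything on the full graph. Summing over $u,v$ and using $\sum_{u,v}|\mathsf g_{uv}|^2\le n/\delta^2$ yields $\psi'(p)\le C_p\psi(p)$. The constant is bounded for $p$ in bounded subsets of $[0,\infty)$, and $\psi(0)=1$. ∎

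**Lemma 4.** *Fix $a$ with $\delta(a)>0$, and let $\mathcal R_T=\{\operatorname{Re}\lambda\ge a,\ |\lambda|\ge T\}$. Then*

$$\lim_{T\to\infty}\sup_n\mathbb E\sup_{\mathcal R_T}\left|\frac{\det(\lambda-\mathbf A_n)}{M(G)}-1\right|=0 .$$

*The same holds with $R(G)$ in place of the determinant.*

*Proof.* Put $\delta=\delta(a)$. By (S1), a vertex $j$ of degree $\kappa$ satisfies

$$\sup_{\mathcal R_T}\left|\frac{M(H-j)}{M(H)}\right|\le h_T(\kappa):=\frac1{\max\{\delta,\ T-L-\kappa L^2/\delta\}}.$$

Condition on the presence of a closed configuration with $k$ vertices, and delete these vertices in order. At the time of deletion, their degrees are at most two plus independent binomial variables of mean at most $c$. By Markov's inequality, each has $\mathbb Eh_T\le\varepsilon_T$, where $\varepsilon_T\to0$.

There are at most $n^k$ such configurations, each present with probability $(c/n)^k$. By (S2), the expectation is at most $\sum_{k\ge3}(cL\varepsilon_T)^k$. The proof for $R$ is identical. ∎

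By Lemma 3, the zero-free functions $Q(G)$ are tight on $\mathbb H$. By Lemma 4, their limits in law are almost surely not identically zero. Hurwitz's theorem then shows that

$$\sup_{\mathcal K}|Q(G)|^{-1}\ \text{ is tight for every compact }\mathcal K\subset\mathbb H.\tag{S6}$$

## S4. THE CYCLE EXPANSION

### A. A truncated adjugate matrix

A *$(u,v)$-configuration* consists of a self-avoiding directed path from $u$ to $v$ and a closed configuration disjoint from it. For $u=v$, the path is the single vertex $u$. The set $S$ now includes the path, while $q$ counts only the cycles. The *size* of a configuration is its number of edges. Put

$$t(\Gamma)=(-1)^{q(\Gamma)}J(\Gamma)\,\frac{M(G-S^\circ)}{R(G)}.$$

We define three sums of $t(\Gamma)$ over configurations of size $k$:

- $\Delta_k$ is the sum over closed configurations, with $S^\circ=S$;
- $(\mathbf N_k)_{uv}$ is the sum over $(u,v)$-configurations, with $S^\circ=S$;
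- $(\hat{\mathbf N}_k)_{uv}$ is the sum over $(u,v)$-configurations, with $S^\circ=S\setminus\{u\}$.

**Lemma 5.** *With $\mathbf N=\sum_{k\le m}\mathbf N_k$ and $Z=\sum_{k\le m}\Delta_k$,*

$$(\lambda-\mathbf A_n)\mathbf N=(Z+\Delta_{m+1})\mathbf 1+\mathbf x\mathbf N_m-\hat{\mathbf N}_m-\hat{\mathbf N}_{m+1},\qquad \operatorname{Tr}\mathbf N=\frac{\partial_\lambda(RZ)}R.\tag{S7}$$

*Proof.* We claim that

$$\mathbf B\mathbf N_k=\hat{\mathbf N}_{k+1}+\mathbf x\mathbf N_{k-1}-\hat{\mathbf N}_{k-1}-\Delta_{k+1}\mathbf 1,$$

where terms of index $-1$ vanish. In $\sum_jB_{uj}(\mathbf N_k)_{jv}$, classify the $(j,v)$-configurations by the position of $u$.

1. If $u$ is unused, then $u\neq v$. Prepending the edge $u\to j$ gives $(\hat{\mathbf N}_{k+1})_{uv}$.
2. If $u$ is the second vertex of the path, use $B_{uj}B_{ju}=-w_{uj}$ and sum over $j$ by (S1). This gives $(\mathbf x\mathbf N_{k-1}-\hat{\mathbf N}_{k-1})_{uv}$.
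3. If $u$ occurs later on the path, the edge $u\to j$ closes a cycle of length at least three. For $u=v$, we obtain minus the sum over closed configurations of size $k+1$ containing $u$. This equals $(\hat{\mathbf N}_{k+1})_{uu}-\Delta_{k+1}$. For $u\ne v$, detach the new cycle and start the path at the old successor of $u$. This is a bijection onto the remaining terms, those with $u$ on a cycle. It preserves the size and reverses the sign of each term, so the two groups cancel.

Summing the claim over $k\le m$ and using $\hat{\mathbf N}_0=\Delta_0\mathbf 1$ gives the first identity. The second follows from $\partial_\lambda M(H)=\sum_uM(H-u)$. ∎

The rest of this section proves the following estimate.

**Proposition 6.** *Let $X_k$ be $\Delta_k$ or an entry of $\mathbf N_k$ or $\hat{\mathbf N}_k$. On compact subsets of $\Lambda$, we have $\mathbb E|X_k|^2\le C\theta^k$ for all $k\le n^{1/10}$.*

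Fix one of these sums. All configurations below belong to it. To *plant* a set of pairs means to overwrite them in $G$ by links, whose weights and phases are taken from an independent array. This realizes the conditional law given that those pairs are links. We write $\mathbb E_\Gamma$ and $\mathbb E_{\Gamma,\Gamma'}$ for the planted expectations.

### B. A single configuration

**Lemma 7.** *We have $c^k\,\mathbb E_\Gamma|t(\Gamma)|^2\le C^{q(\Gamma)+1}\theta^k$.*

*Proof.* Write $q=q(\Gamma)$, and set $V=c^k|J(\Gamma)R(G-S)/R(G)|^2$ in the planted graph. By Lemma 1, $V\le C^{k+1}$.

Fix $\ell\ge1$. Inside $\Gamma$ choose vertex-disjoint paths $\gamma_1,\dots,\gamma_b$ of $\ell$ edges each, leaving at most $\ell(q+1)$ vertices uncovered. At most $b+\ell(q+1)$ edges lie outside these paths, and $b\ge k/(\ell+1)-(q+1)$.

Undo the planting of the other edges and delete the uncovered vertices. Let $H_0=G-S$, and let $H_i$ be obtained from $H_{i-1}$ by restoring the vertices of $\gamma_i$. Lemma 1 gives

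$$V\le C_0^{\,b+\ell(q+1)}\prod_{i=1}^bU_i,\qquad U_i=c^\ell\left|J(\gamma_i)\frac{R(H_{i-1})}{R(H_i)}\right|^2,$$

with $C_0$ independent of $\ell$. By (S4), choose $\ell$ so that $a_\ell\le1/(4C_0)$ on the compact set.

The variable $U_i$ is a bounded continuous function of the weights on $\gamma_i$ and the Schur complement onto $\gamma_i$. By Lemma 2(a,b), there is $\varepsilon>0$ such that on the event $W(\nu_{H_0},\nu)\le\varepsilon$,

$$\mathbb E[U_i\mid H_{i-1}]\le a_\ell+\frac1{4C_0}\le\frac1{2C_0}\qquad\text{for all }i.$$

Successive conditioning and Lemma 2(c) give

$$\mathbb E_\Gamma V\le C_0^{\ell(q+1)}2^{-b}+C^{k+1}e^{-n/C}\le C^{q+1}\theta^k .$$

Finally, $c^k|t(\Gamma)|^2=V\,|M(G-S^\circ)/R(G-S)|^2$. The last factor has bounded moments of every order by Lemma 3. When $S^\circ\ne S$, we also use $|M(G-S^\circ)/M(G-S)|\le C(1+\deg u)$. Hölder's inequality therefore bounds the expectation by

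$$C_p\,C^{(k+1)(p-1)/p}\,(\mathbb E_\Gamma V)^{1/p}$$

for any $p>1$. Taking $p$ close to one proves the lemma. ∎

### C. Pairs of configurations

Fix $\Gamma'$, with vertex set $S'$. Call an edge of $\Gamma$

- *shared* if it occurs in $\Gamma'$ in either direction;
- *free* if both its ends lie outside $S'$;
- *irregular* otherwise.

Let $f$ and $i$ count the free and irregular edges, and put $d=f+i$. The number $d$ is symmetric in $\Gamma$ and $\Gamma'$, and

$$\mathbb E|X_k|^2=\sum_{\Gamma,\Gamma'}(c/n)^{k+d}\;\mathbb E_{\Gamma,\Gamma'}\big[t(\Gamma)\overline{t(\Gamma')}\big].\tag{S8}$$

**Lemma 8.** *For every integer $\alpha\ge1$, and for fixed $\Gamma'$, $f$ and $i$ in the second sum,*

$$\sum_{\Gamma'}n^{-k}\alpha^{q(\Gamma')}\le(k+1)^\alpha,\qquad \sum_{\Gamma\text{ of type }(f,i)}n^{-d}\le6\cdot3^{q(\Gamma')}\,n^{-i/4}.$$

*Proof.* The first bound follows by choosing the vertex set and using

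$$\frac1{k!}\sum_{\sigma\in S_k}\alpha^{\#\text{cycles}(\sigma)}=\binom{k+\alpha-1}{k}.$$

If $u\ne v$, merge $u$ and $v$ to obtain a permutation of $k$ points. Only $k-1$ vertices are then chosen, which gives an extra factor $k/n\le1$.

For the second bound, let $m=|S\setminus S'|$. The endpoints $u,v$, when present, lie in $S'$. So each of these $m$ vertices has one incoming and one outgoing edge. Hence $f\le m$ and $2m\le2f+i$, which gives $m-d\le-i/2$.

There are at most $n^m/m!$ choices of these vertices and $(2k+2)^{2i}$ choices of the irregular edges. The tails and heads of the free edges are then determined, leaving at most $f!\le m!$ choices.

Now cut $\Gamma'$ at the ends of the irregular edges. This gives at most $q(\Gamma')+1+2i$ pieces. Each is unused by $\Gamma$ or traversed entirely in one of two directions. Summing over $m$ gives the bound $6\cdot3^{q(\Gamma')}[9(2k+2)^2n^{-1/2}]^i$, which suffices for $k\le n^{1/10}$. ∎

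We also need a crude moment bound. Let $U=S\cup S'$, and let $\beta$ count the links of the unplanted graph that touch $U$. Consider any graph obtained by planting at most $2k$ pairs inside $U$ and deleting part of $U$. By Lemma 1(c), its $|M|$ and $|R|$ are within a factor $C^{k+1+\beta}$ of those of $G-U$.

The variable $\beta$ is binomial with mean at most $c(2k+2)$, and is independent of $G-U$. Lemma 3 gives

$$\mathbb E\big[C^{k+1+\beta}|Q(G-U)|^2\big]\le C_1^{k+1},\qquad\text{so}\qquad \mathbb E_{\Gamma,\Gamma'}|t(\Gamma)t(\Gamma')|\le C^{k+1}.\tag{S9}$$

### D. Cancellation of the free edges

Because the weights are not centred, distinct configurations are not orthogonal. The reference determinant supplies the cancellation we need.

For fixed $\Gamma'$, call two configurations equivalent if they have the same vertex set and the same non-free edges. A class is parametrized by the bijections $\pi$ from $f$ given tails to $f$ given heads that create no loop or 2-cycle. On a class, $(-1)^{q(\Gamma)}$ equals $\operatorname{sgn}\pi$ up to a fixed sign.

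For $f\ge3$, a class has at least $(f-1)!$ members. To see this, identify tails with heads by a bijection fixing their common vertices, and take all $f$-cycles.

**Lemma 9.** *For every class $\mathcal E$ with $f\ge3$,*

$$\Big|\sum_{\Gamma\in\mathcal E}\mathbb E_{\Gamma,\Gamma'}\big[t(\Gamma)\overline{t(\Gamma')}\big]\Big|\le C^kf^{f/2}.$$

*Proof.* Fix the unplanted graph and the array used for planting. Let $G_*$ have $\Gamma'$ and the non-free edges planted. Let $G_\pi$ have the free edges planted as well. Put $T=S\setminus S'$. The factor $M(G_\pi-S^\circ)$ does not depend on $\pi$. We express the other factors through products over the free edges.

First,

$$R(G_\pi)=R(G_*-T)\,\det\Big(\Sigma-\sum_a\mathbf Y_{a\pi(a)}\Big).$$

Here $\Sigma$ is the Schur complement for $G_*$ onto $T$, and $\mathbf Y_{ab}$ is the skew-Hermitian change caused by planting $\{a,b\}$. Applying (S3) twice gives

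$$\frac{|R(G_*-T)|^2}{|R(G_\pi)|^2}=\int\prod_a\exp\big(z^\dagger\mathbf Y_{a\pi(a)}z-\zeta^\dagger\mathbf Y_{a\pi(a)}\zeta\big)\,d\mu(z,\zeta).$$

The complex measure $\mu$ does not depend on $\pi$. By Lemma 1(b), its total variation is at most $\delta^{-2|T|}$. Every factor in the product has modulus one.

Second, $M$ is affine in each link weight. If $\eta_{ab}$ is the change in $w_{ab}$ caused by planting, then

$$M(G_\pi-S'^\circ)=\sum_{I,I'}M(G_*-S'^\circ-I-I')\;\mathbf 1\{\pi(I)=I'\}\prod_{a\in I}\eta_{a\pi(a)}.$$

The sum runs over disjoint sets $I$ of tails and $I'$ of heads, so it has at most $3^{|T|}$ terms. The indicator is itself a product over $a$, of the conditions $a\in I\Leftrightarrow\pi(a)\in I'$.

Thus, for fixed $z,\zeta,I,I'$, the sum over the class has the form

$$\sum_\pi\operatorname{sgn}\pi\prod_ah(a,\pi(a)),\qquad |h|\le C.$$

We exclude loops by setting $h(a,a)=0$, and 2-cycles by inclusion–exclusion. There are at most $\binom f{2j}f^j$ ways to prescribe $j$ disjoint 2-cycles. The remaining sum is a determinant of order $f-2j$. By Hadamard's inequality, each prescription contributes at most $C^ff^{(f-2j)/2}$. The total is at most $(2C)^ff^{f/2}$.

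The prefactors $|M(G_*-S^\circ)M(G_*-S'^\circ-I-I')|/|R(G_*-T)|^2$ are at most $C^{k+1+\beta}|Q(G-U)|^2$. Taking expectations and using (S9) completes the proof. ∎

### E. Proof of Proposition 6

Fix a small $\varepsilon>0$. For $k<3/\varepsilon$, use (S9) and Lemma 8. For larger $k$, split (S8) into three parts.

*Pairs with $f<\varepsilon k$ and $d\le2\varepsilon k$.* Take absolute values and extend the sum to the symmetric set $d\le2\varepsilon k$. Use $2|t(\Gamma)t(\Gamma')|\le|t(\Gamma)|^2+|t(\Gamma')|^2$. Lemma 1(c) gives

$$\mathbb E_{\Gamma,\Gamma'}|t(\Gamma')|^2\le C^d\,\mathbb E_{\Gamma'}|t(\Gamma')|^2 .$$

By Lemmas 7 and 8, these pairs contribute at most $C(k+1)^CC^{2\varepsilon k}\theta^k$, with $C$ and $\theta$ independent of $\varepsilon$. We fix $\varepsilon$ so that this decays exponentially.

*Pairs with $f<\varepsilon k$ and $d>2\varepsilon k$.* These have $i>\varepsilon k$. By (S9) and Lemma 8, they contribute at most $C^kn^{-\varepsilon k/4}$.

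*Pairs with $f\ge\varepsilon k$.* These form whole classes, on each of which $d$ is constant. By Lemmas 8 and 9 and the lower bound on the size of a class, they contribute at most

$$C^k\max_{f\ge\varepsilon k}\frac{f^{f/2}}{(f-1)!}.$$

This decays faster than any exponential in $k$. ∎

## S5. DERIVATION OF THE OUTLIER EQUATION

### A. The limiting function

For a ring $\mathcal C$, let $M_{\mathcal C}$ and $R_{\mathcal C}$ be computed with the fields $y_i$. Let $J_{\mathcal C}$ and $J'_{\mathcal C}$ be the products of the weights in the two directions. Set

$$\omega_{\mathcal C}=\frac{J_{\mathcal C}+J'_{\mathcal C}}{M_{\mathcal C}}=1-\frac{\chi_{\mathcal C}}{M_{\mathcal C}},\qquad \sum_kF_kz^k=\prod_{\mathcal C}\big(1-z^{|\mathcal C|}\omega_{\mathcal C}\big),$$

where the second identity defines $F_k$ through formal power series.

**Lemma 10.** *Almost surely, $F=\sum_kF_k$ converges locally uniformly on $\Lambda$. Its zeros are isolated, and their counting measure is $\Xi$.*

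*Proof.* Work on a compact subset of $\Lambda$. For a ring of length $\ell$, deleting one link gives $|M_{\mathcal C}|,|R_{\mathcal C}|\ge|P_{\ell-1}|/C$. By exchangeability of $(J,J')$ and (S4),

$$c^\ell\,\mathbb E\frac{|J_{\mathcal C}|^2+|J'_{\mathcal C}|^2}{|P_{\ell-1}|^2}\le C\theta^\ell .\tag{S10}$$

Let $\Omega_\ell=\sum_{|\mathcal C|=\ell}\omega_{\mathcal C}$. Both its variance and the mean of $\sum_{|\mathcal C|=\ell}|\omega_{\mathcal C}|^2$ are then at most $C\theta^\ell$.

Apply (S3) to $1/R_{\mathcal C}$ and put $s_j=|z_j|^2$. Averaging the phase of a link $\{j,k\}$ produces $\mathcal J_0(2\sqrt{ws_js_k})$. Hence, for $\ell\ge3$,

$$c^\ell\,\mathbb E\frac{J_{\mathcal C}}{R_{\mathcal C}}=\tau_\ell:=\int K_\lambda(s_1,s_2)\cdots K_\lambda(s_\ell,s_1)\,ds .$$

On the other hand, $\ell\,\mathbb E\Omega_\ell=c^\ell\,\mathbb E[J_{\mathcal C}/M_{\mathcal C}]$. We have $|R_{\mathcal C}-M_{\mathcal C}|\le2|J_{\mathcal C}J'_{\mathcal C}|^{1/2}$ and $|J_{\mathcal C}|^{3/2}|J'_{\mathcal C}|^{1/2}\le|J_{\mathcal C}|^2+|J'_{\mathcal C}|^2$. So (S10) gives

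$$|\mathbb E\Omega_\ell-\tau_\ell/\ell|\le C\theta^\ell .$$

Fredholm's identity states that $\Phi(\lambda,z)=\exp(-\sum_{\ell\ge1}\tau_\ell z^\ell/\ell)$ for small $z$. As formal series, therefore,

$$\sum_kF_kz^k=\Phi(\lambda,z)\,\exp\Big[\tau_1z+\frac{\tau_2z^2}2-\sum_{\ell\ge3}z^\ell\Big(\Omega_\ell-\frac{\tau_\ell}\ell\Big)\Big]\prod_{\mathcal C}\big(1-z^{|\mathcal C|}\omega_{\mathcal C}\big)e^{z^{|\mathcal C|}\omega_{\mathcal C}} .$$

Choose $r>1$ with $r^2\theta<1$. By the estimates above, the series and the product on the right converge almost surely, absolutely and uniformly for $|z|\le r$. Cauchy's estimate then gives uniform convergence of $\sum_kF_k$.

At $z=1$, the zeros are those of $\Phi$ and of the $\chi_{\mathcal C}$. Only finitely many rings contribute on a compact set. Each of these functions is holomorphic on $\mathbb H$ and nonzero for large $\operatorname{Re}\lambda$, so its zeros are isolated. ∎

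### B. Convergence of the truncated expansion

Write $Q=Q(G)$. For fixed $k$, the functions $(\Delta_j/Q)_{j\le k}$ converge jointly in law to $(F_j)_{j\le k}$, as we now show.

The numbers of cycles of lengths $3,\dots,k$ in $G$ converge to independent Poisson variables with means $c^\ell/2\ell$ [20]. Their neighbourhoods of any fixed depth converge to disjoint cycles carrying independent Poisson Galton–Watson trees.

Each ratio $M(G-S)/M(G)$ in $\Delta_j/Q$ is a product of at most $k$ one-vertex ratios. Iterating (S1) expresses each of these through the weights along self-avoiding paths of length $h$, with terminal values in $\mathbb F$. Changing the terminal values moves the ratio, in the metric of Section S2 B, by at most $C(L^2/\delta_0^2)^h$ times the number of paths.

In the limiting graph the mean number of such paths is $O((1+c)^h)$, so the error is $O(2^{-h})$ in mean. Let $n\to\infty$ and then $h\to\infty$. The attached trees replace each $x_j$ on a cycle by an independent copy of $y$, and the ratio converges to $\prod_{\mathcal C\subset S}M_{\mathcal C}^{-1}$. Summing over the two directions of each cycle gives $F_j$.

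Now take $m=\lfloor n^{1/10}\rfloor-1$ in Lemma 5. By Proposition 6 and (S6), the tails $\sum_{k<j\le m}\Delta_j/Q$ are small in probability as $k\to\infty$, uniformly in $n$ and on compact sets. With Lemma 10, this gives

$$Z/Q\longrightarrow F\quad\text{in law, locally uniformly on }\Lambda.\tag{S11}$$

### C. Proof of Theorem 1

Fix a compact subset of $\Lambda$. By Proposition 6 and (S7), with probability tending to one we have throughout this set

$$\|\mathbf N\|\le n^2,\qquad \|(\lambda-\mathbf A_n)\mathbf N-Z\mathbf 1\|\le n^{-10}.$$

Wherever $|Z|\ge1/n$, the matrix $\lambda-\mathbf A_n$ is then invertible, and

$$\operatorname{Tr}(\lambda-\mathbf A_n)^{-1}=\frac{\operatorname{Tr}\mathbf N}Z+O(n^{-5})=\frac{\partial_\lambda Z}Z+\frac{\partial_\lambda R}R+O(n^{-5}).\tag{S12}$$

By Skorokhod's theorem, realize (S11) almost surely. Consider a closed disc in $\Lambda$ whose boundary almost surely contains no zero of $F$. By (S6), $|Z|\ge1/n$ on this boundary with probability tending to one.

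Integrate (S12) around the boundary. Since $R$ has no zeros, the disc contains as many eigenvalues as zeros of $Z$. By Hurwitz's theorem, this number eventually equals the number of zeros of $F$ in the disc. Countably many such discs form a base for the topology of $\Lambda$, so Lemma 10 gives $\Xi_n\to\Xi$. ∎

## S6. THE LEADING EIGENVALUE

*Proof of Theorem 2(a).* By Lemma 4, the probability of an eigenvalue in $\mathcal R_T$ tends to zero as $T\to\infty$, uniformly in $n$. Also $\lambda_{\rm lead}\ge n^{-1}\operatorname{Re}\operatorname{Tr}\mathbf A_n\ge-L$. This proves tightness.

Apply Theorem 1 to the compact sets $\{\operatorname{Re}\lambda\ge a,\ |\lambda|\le T\}$. For all but countably many $T$, their boundaries almost surely carry no point of $\Xi$. Letting $T\to\infty$ shows that the number of eigenvalues with real part at least $a$ converges in law to the corresponding count for $\Xi$, and that this count is almost surely finite.

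The number of rings that contribute is Poisson with mean $\sum_\ell c^\ell p_\ell(a)/2\ell$. This mean is therefore finite, and (6) follows. ∎

*Proof of Theorem 2(b).* Choose $\sigma\notin(-\infty,0]$ in the support of $JJ'$, so that $\operatorname{Re}\sqrt\sigma>0$. Consider a star with $m$ leaves whose products $\sigma_i=J_iJ_i'$ all lie in a small fixed disc around $\sigma$. Every solution of

$$\lambda-D_0=\sum_{i=1}^m\frac{\sigma_i}{\lambda-D_i}$$

is an eigenvalue of the star. With $\lambda=\sqrt m\,\zeta$ and $\zeta$ near $\sqrt\sigma$, the equation reads $\zeta^2=m^{-1}\sum_i\sigma_i+O(m^{-1/2})$. By Rouché's theorem, for large $m$ it has a solution with $\operatorname{Re}\lambda\ge\frac12\sqrt m\operatorname{Re}\sqrt\sigma>a$.

Fix such an $m$. The number of connected components of $G$ that are stars of this kind has mean of order $n$ and variance $O(n)$. Each supplies an eigenvalue with real part above $a$. ∎

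## References

[1] I. Neri and F. L. Metz, Phys. Rev. Lett. **117**, 224101 (2016); arXiv:1611.07993.

[2] I. Neri and F. L. Metz, Phys. Rev. Research **2**, 033313 (2020).

[3] A. M. Mambuca, C. Cammarota and I. Neri, Phys. Rev. E **105**, 014305 (2022).

[4] P. Valigi, I. Neri and C. Cammarota, J. Phys. Complex. **5**, 015017 (2024).

[5] C. Bordenave, S. Coste and R. R. Nadakuditi, *Detection thresholds in very sparse matrix completion*, Found. Comput. Math. **23** (2023).

[6] S. Coste, *Sparse matrices: convergence of the characteristic polynomial seen from infinity*, Electron. J. Probab. **28** (2023).

[7] S. Coste, G. Lambert and Y. Zhu, arXiv:2204.00524.

[8] S. Coste and Y. Zhu, arXiv:2609.18369.

[9] C. Bordenave and Y. Zhu, arXiv:2611.07104.

[10] C. Bordenave and B. Collins, Ann. of Math. **190**, 811 (2019).

[11] A. Dogon and G. Maor, arXiv:2611.09732.

[12] S. O'Rourke and D. Renfrew, *Low rank perturbations of large elliptic random matrices*, Electron. J. Probab. **19** (2014).

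[13] C. Bordenave, D. Chafaï and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).

[14] G. J. Rodgers and A. J. Bray, Phys. Rev. B **37**, 3557 (1988).

[15] C. D. Godsil and I. Gutman, *On the matching polynomial of a graph*, in Algebraic Methods in Graph Theory (North-Holland, 1981).

[16] Y. Han and Z. Song, arXiv:2611.25547.

[17] O. J. Heilmann and E. H. Lieb, Commun. Math. Phys. **25**, 190 (1972).

[18] C. Bordenave and M. Lelarge, Random Struct. Algorithms **37**, 332 (2010).

[19] S. Chatterjee, Ann. Probab. **36**, 1584 (2008).

[20] B. Bollobás, *Random Graphs*, 2nd ed. (Cambridge University Press, 2001).
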